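# How Fast Must the Biases Learn? A Sharp Trade-off for Derandomization

Claude

*Autonomous unpublished manuscript*

## Abstract

Tsikouras et al. (2025) show that the second-order stationary points of $\mathbb E_x[g_\theta(Wx+b)]+\lambda\|W\|_F^2$, with $x$ Gaussian, have $W=0$ for every $\lambda>0$, provided the bias $b$ is trained. With a frozen bias, a large $\lambda$ is needed. We determine how the required regularization depends on the *speed* of the bias. Let $W$ follow gradient flow with learning rate $\eta$. Let the other parameters follow Langevin dynamics at any fixed temperature, with learning rate $\eta_b$ for the bias. We prove that $W\to0$ almost surely, for every smooth confining loss with $\nabla^2g_\theta\succeq-\beta I$, if and only if
$$\frac{2\lambda}{\beta}+\frac{\eta_b}{2\eta}\ \ge\ 1 .$$
Convergence is then exponential and holds from every initialization. In particular, no regularization is needed once the biases learn twice as fast as the weights, and the factor two is optimal.

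## 1 Introduction

When labels depend on only a few directions of the input, a neural network (NN) should learn to ignore the others. For Gaussian inputs, this leads to the objective
$$f(W,b;\theta)=\mathbb E_x[g_\theta(Wx+b)]+\lambda\|W\|_F^2,\qquad x\sim\mathcal N(0,I_d).\tag{1}$$
Here $W\in\mathbb R^{k\times d}$ holds the weights on the irrelevant directions, $b$ is the first-layer bias, and $\theta$ collects the remaining parameters. The irrelevant directions are discarded when $W$ reaches zero, which is called *derandomization*.

Two regimes are understood. Mousavi-Hosseini et al. (2023) freeze the bias and take $\lambda$ large enough to dominate the negative curvature of the loss. Tsikouras et al. (2025) train the bias and show that any $\lambda>0$ suffices at a second-order stationary point (SOSP). Stationarity cannot distinguish a bias that barely moves from one that moves quickly. This suggests the following question.

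> *How fast must the biases be trained in order to replace a given amount of regularization?*

**The role of the bias speed.** The lemma of Tsikouras et al. rests on a consequence of Stein's lemma: the matrix that multiplies $W$ in its gradient is the Hessian in $b$, shifted by $2\lambda I$. Suppose that a noisy bias sits on a ridge of curvature $-\beta$. While it stays there, $\|W\|_F^2$ can grow like $e^{2\eta(\beta-2\lambda)t}$. It stays for time $t$ with probability about $e^{-\eta_b\beta t}$. The product does not grow exactly when
$$\frac{2\lambda}{\beta}+\frac{\eta_b}{2\eta}\ \ge\ 1.\tag{2}$$
This heuristic concerns one ridge and one rare event. We prove that no landscape does worse, and that in wide models the rare event can govern almost every trajectory.

**Beyond SOSPs.** Stationarity arguments cannot reach $\lambda=0$. For $g(u)=u^2/2+\sqrt e\cos u$ and $\lambda=0$ we have $f=(w^2+b^2)/2+e^{(1-w^2)/2}\cos b$, and $(w,b)=(1,0)$ is an exact SOSP. We therefore study the dynamics, with a perturbation that remains on throughout training.

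**Summary of our contributions.**

**Informal version of Theorems 3.2 and 3.3.** If (2) holds, then $W\to0$ exponentially fast, almost surely, at every width, temperature and initialization. If (2) fails, there is a loss for which $W\to0$ has probability zero from every nonzero initialization.

The critical regularizer is thus $\frac\beta2(1-\frac{\eta_b}{2\eta})_+$. It falls linearly from the frozen-bias value $\beta/2$ and vanishes at $\eta_b=2\eta$. With equal learning rates, exactly half of the frozen-bias regularization is needed in the worst case.

**Structure discovery in NNs.** Penalizing biases as heavily as weights corresponds to $\lambda=0$ in (1), so this case is outside the earlier lemma. We prove that irrelevant weights still vanish (Section 4).

**Diagonal samplers.** When $W$ is constrained to be diagonal, every positive bias speed suffices (Section 5).

## 2 Notation and preliminaries

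**Notation.** We write $z=(b,\theta)\in\mathbb R^k\times\mathbb R^n$, allowing $n=0$, and $g(b,\theta)=g_\theta(b)$. The norm $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_F$ is the Frobenius norm. Constants $c,C>0$ may change from line to line.

**Assumption 2.1.** The function $g$ is $L$-smooth and $K$-Hessian Lipschitz. It is confining: $\langle z,\nabla g(z)\rangle\ge c_0\|z\|^2-C_0$ for some $c_0>0$. Its Hessian in the bias satisfies $\nabla_b^2g\succeq-\beta I$, where $\beta>0$.

Fix $\lambda\ge0$, learning rates $\eta,\eta_b,\eta_\theta>0$ and a temperature $T>0$. Let $D=\operatorname{diag}(\eta_bI_k,\eta_\theta I_n)$. We study
$$dW_t=-\eta\nabla_Wf\,dt,\qquad dz_t=-D\nabla_zf\,dt+\sqrt{2TD}\,dB_t,\tag{3}$$
where $B$ is a standard Brownian motion. The drift is globally Lipschitz. As in Tsikouras et al. (2025), Stein's lemma gives
$$\nabla_Wf=(H(W,z)+2\lambda I)W,\qquad H(W,z)=\mathbb E_x[\nabla_b^2g(Wx+b,\theta)]=\nabla_b^2f.\tag{4}$$

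On the invariant set $\{W=0\}$, the process $z$ is the Langevin diffusion $Z$ with generator
$$\mathcal L=T\operatorname{tr}(D\nabla^2)-\langle D\nabla g,\nabla\rangle .$$
It is reversible, and its unique invariant law is $\pi\propto e^{-g/T}$. The linearized evolution of $W$ is
$$\partial_tJ_{s,t}=-M(Z_t)J_{s,t},\qquad J_{s,s}=I_k,\qquad M=\eta(\nabla_b^2g+2\lambda I).$$
Finally, set
$$\Delta=4\eta\lambda-\beta(2\eta-\eta_b)_+ .$$
Condition (2) is equivalent to $\Delta\ge0$.

## 3 Main contribution: the sharp trade-off

**Lemma 3.1 (Key Contraction Lemma).** Under Assumption 2.1 there is $\kappa>\Delta$ such that, when $Z_0\sim\pi$,
$$\mathbb E\|J_{s,t}\|_F^2\le k\,e^{-\kappa(t-s)}\qquad\text{for all }0\le s\le t.$$

**Proof sketch.** The second moment evolves under a self-adjoint Feynman–Kac semigroup. Its quadratic form contains $\eta_b$ times a gradient energy and $2\eta$ times a curvature term. By Bochner's identity, one unit of energy plus one unit of curvature is a sum of squares. Only $(2\eta-\eta_b)_+$ units of curvature are left for the regularizer to absorb. The full proof is in Appendix B. ∎

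**Theorem 3.2 (Sufficiency).** Suppose Assumption 2.1 and condition (2) hold. From every initialization, the solution of (3) satisfies
$$\limsup_{t\to\infty}\frac1t\log\|W_t\|_F^2\le-\kappa<-\Delta\le0\qquad\text{almost surely.}$$

**Proof sketch.** Lemma 3.1 gives convergence with positive probability when $W$ is small. From any state, some path of the noisy parameters makes $W$ small. Confinement provides infinitely many attempts. The full proof is in Appendix C. ∎

**Theorem 3.3 (Necessity).** Let $\beta,\eta,\eta_b,\eta_\theta,T>0$ and $\lambda\ge0$ violate (2). There are $k,n$ and a $C^\infty$ function $g$ satisfying Assumption 2.1 with this $\beta$ such that, for every $d\ge1$ and every initialization with $W_0\ne0$,
$$\Pr(W_t\to0)=0.$$

**Proof sketch.** Take $k$ copies of a one-dimensional potential with wide ridges, and precede them by a slowly varying orthogonal layer. A small fraction of the coordinates linger on ridges and amplify the weights. The orthogonal layer spreads this gain over all coordinates before it is lost. A weighted $\ell_p$ norm, with $p$ slightly below $2$, captures both effects. The full proof is in Appendix D. ∎

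**Remark 3.4.** Theorem 3.3 is consistent with the guarantee of Tsikouras et al. for perturbed gradient descent. That algorithm perturbs only near stationary points, by an amount tuned to the loss. Here the temperature is fixed before the loss is chosen.

## 4 Structure discovery in neural networks

Let $x\sim\mathcal N(0,I_d)$ and $y=h(Ux;\epsilon)$, with $\epsilon$ independent of $x$. Fix a subspace containing the rows of $U$. Write $x=x_\parallel+x_\perp$ and $W=W_\parallel+W_\perp$ for the corresponding orthogonal decompositions, where $W$ now denotes the whole first layer.

Let $\ell_y(u,\theta)\ge0$ be the loss of a network with first-layer preactivation $u$ and later parameters $\theta$. Assume that $\ell_y$ is Lipschitz, smooth and Hessian Lipschitz, uniformly in $y$, and that $\mathbb E\,\ell_y(0,0)<\infty$. Consider
$$R=\mathbb E\,\ell_y(Wx+b,\theta)+\lambda\big(\|W\|_F^2+\|\theta\|^2\big)+\lambda_b\|b\|^2,\qquad 0<\lambda_b\le\lambda .$$
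The case $\lambda_b=\lambda$ is uniform weight decay.

**Theorem 4.1.** Train $R$ by (3), with $W_\perp$ as the noiseless block and $W_\parallel$ included in $\theta$. If $\eta_b\ge2\eta$, then $W_\perp\to0$ exponentially fast, almost surely, from every initialization.

**Proof.** Define
$$g(u,W_\parallel,\theta)=\mathbb E\,\ell_y(u+W_\parallel x_\parallel,\theta)+\lambda_b\|u\|^2+\lambda\big(\|W_\parallel\|_F^2+\|\theta\|^2\big).$$
The first term has bounded gradient and bounded, Lipschitz Hessian, so Assumption 2.1 holds. Since $x_\perp$ is independent of $(x_\parallel,y)$,
$$R=\mathbb E\,g(W_\perp x_\perp+b,W_\parallel,\theta)+(\lambda-\lambda_b)\|W_\perp\|_F^2 .$$
Apply Theorem 3.2 with regularizer $\lambda-\lambda_b\ge0$. ∎

Thus a block of candidate features whose weights are trained without noise is removed if it is irrelevant. When no such block is specified, one can perturb only the biases. We then obtain convergence at a ratio that depends on the problem.

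**Theorem 4.2.** Let $b$ follow Langevin dynamics on $R$ with rate $\eta_b$ and temperature $T$, and let $(W,\theta)$ follow gradient flow with rate $\eta$. There is $\gamma_0$, depending on $R$, $T$ and the initialization, such that $\eta_b\ge\gamma_0\eta$ implies $\mathbb E\|W_\perp(t)\|_F^2\le Ce^{-ct}$.

**Proof.** See Appendix E. ∎

## 5 Other applications: diagonal samplers

The Johnson–Lindenstrauss sampler of Tsikouras et al. (2025) has independent coordinates, so its scale matrix is diagonal. For samplers of this form with a confining objective, the threshold disappears.

**Theorem 5.1.** Suppose Assumption 2.1 holds and $d=k$. Restrict $W$ to diagonal matrices, replacing $\nabla_Wf$ in (3) by its diagonal. For all $\lambda\ge0$ and all positive learning rates, $W_t\to0$ exponentially fast, almost surely.

**Proof.** The linearized evolution is now diagonal, with entries $\exp(-\int_s^tM_{jj}(Z_u)\,du)$. Integration by parts gives
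$$\mathbb E_\pi M_{jj}=\eta\big(2\lambda+T^{-1}\mathbb E_\pi(\partial_{b_j}g)^2\big)>0.$$
By the ergodic theorem, $\int_0^tM_{jj}(Z_u)\,du=t\,\mathbb E_\pi M_{jj}+o(t)$ almost surely. This gives estimate (9) of Appendix C for every $0<r<\min_j\mathbb E_\pi M_{jj}$. The rest of that appendix applies unchanged, since $\frac d{dt}\|W\|_F^2$ is still $-2\eta\langle W,\nabla_Wf\rangle$. ∎

## 6 Conclusion

Bias speed and regularization can be exchanged for each other, and (2) gives the exact rate of exchange.

Our results concern continuous time and population gradients. The rate in Theorem 3.2 is asymptotic, and we do not bound the time before it takes effect. The trade-off is sharp over all widths; we have not determined it at a fixed width $k\ge2$. We also do not know whether Theorem 4.2 holds with a universal ratio.

## Appendix A. Related work

**Removal of irrelevant inputs.** The closest results are those of Mousavi-Hosseini et al. (2023) and Tsikouras et al. (2024, 2025), all of which use a positive regularizer. Ruan et al. (2025) show that stationary points of a kernel model discard Gaussian noise variables. Beneventano et al. (2024) study support recovery caused by minibatch noise, and Chen et al. (2023) study attraction to invariant sets caused by gradient noise. In (3), the weights that vanish receive no noise of their own. To our knowledge, the dependence on the bias learning rate has not been considered before.

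**Linearized Langevin dynamics.** When $\eta=\eta_b$, $\lambda=0$ and $n=0$, the matrix $J$ is the derivative of the Langevin flow. Assaraf et al. (2015) bound its moments through the smallest Hessian eigenvalue, under additional conditions on the potential. Flandoli et al. (2017) use its decay to prove synchronization. The identity (6) below and its strict positivity are classical facts about the Witten Laplacian (Helffer and Sjöstrand, 1994; Johnsen, 2000). We use them to control a second moment at unequal learning rates.

**From local to global behavior.** Combining local stability with accessibility follows the approach of Baxendale (1991). The occupation-measure argument in Appendix D is standard in stochastic persistence (Benaïm, 2018). The idea that weak coupling converts fluctuations into growth comes from physics (Daido, 1984; Cook and Derrida, 1990).

## Appendix B. Proof of Lemma 3.1

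**Step 1: a self-adjoint semigroup.** For a field $S$ of symmetric $k\times k$ matrices in $L^2(\pi)$, let
$$P_tS(z)=\mathbb E_z\big[J_{0,t}^\top S(Z_t)J_{0,t}\big].$$
Differentiate $J_{s,t}^\top S(Z_t)J_{s,t}$ in $s$, using $\partial_sJ_{s,t}=J_{s,t}M(Z_s)$. The Markov property then gives
$$P_tS=e^{t\mathcal L}S-\int_0^te^{s\mathcal L}\big(M\,P_{t-s}S+(P_{t-s}S)M\big)\,ds.$$
So $P_t$ is generated by $S\mapsto\mathcal LS-MS-SM$, a bounded symmetric perturbation of $\mathcal L$. The negative of this generator has quadratic form
$$Q(S)=\mathbb E_\pi\big[T\eta_b\|\nabla_bS\|_F^2+T\eta_\theta\|\nabla_\theta S\|_F^2+2\operatorname{tr}(SMS)\big],\qquad S\in H^1(\pi).$$
Let $\kappa=\inf\{Q(S):\mathbb E_\pi\|S\|_F^2=1\}$. By stationarity and the spectral theorem,
$$\mathbb E\|J_{s,t}\|_F^2=\langle I,P_{t-s}I\rangle_{L^2(\pi)}\le ke^{-\kappa(t-s)}.$$

**Step 2: a sum of squares.** For $u\in C_c^\infty$, integration by parts gives $\mathbb E_\pi[u^2\|\nabla g\|^2]=T\,\mathbb E_\pi[u^2\operatorname{tr}\nabla^2g+2u\langle\nabla u,\nabla g\rangle]$. Therefore
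$$\mathbb E_\pi[u^2\|\nabla g\|^2]\le C\,\mathbb E_\pi[u^2+\|\nabla u\|^2].\tag{5}$$
By density, this extends to $H^1(\pi)$.

Write $\partial_i=\partial_{b_i}$ and $\delta_i=\partial_i-T^{-1}\partial_ig$. The adjoint of $\partial_i$ in $L^2(\pi)$ is $-\delta_i$, and $\partial_i\delta_j-\delta_j\partial_i=-T^{-1}\partial_{ij}g$. For a smooth, compactly supported $v:\mathbb R^{k+n}\to\mathbb R^k$, put $\delta v=\sum_i\delta_iv_i$. Two integrations by parts give
$$\mathbb E_\pi(\delta v)^2=\mathbb E_\pi\Big[\sum_{i,j}\partial_jv_i\,\partial_iv_j+T^{-1}v^\top\nabla_b^2g\,v\Big].$$
Equivalently,
$$\mathcal B(v):=\mathbb E_\pi\big[T\|\nabla_bv\|_F^2+v^\top\nabla_b^2g\,v\big]=T\,\mathbb E_\pi\Big[(\delta v)^2+\sum_{i<j}(\partial_iv_j-\partial_jv_i)^2\Big].\tag{6}$$
By (5), this holds for all $v\in H^1(\pi)$.

Let $S_1,\dots,S_k$ be the columns of $S$, and let $\mu=\min(\eta_b,2\eta)$. Since $2M\succeq\mu\nabla_b^2g+\Delta I$,
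$$Q(S)\ge\mu\sum_j\mathcal B(S_j)+T\eta_\theta\,\mathbb E_\pi\|\nabla_\theta S\|_F^2+\Delta\,\mathbb E_\pi\|S\|_F^2.\tag{7}$$
Hence $\kappa\ge\Delta$.

**Step 3: strictness.** Confinement gives $\|\nabla g(z)\|\to\infty$ as $\|z\|\to\infty$. By (5) and Rellich's theorem, $H^1(\pi)$ embeds compactly in $L^2(\pi)$. The infimum defining $\kappa$ is therefore attained.

Suppose $\kappa=\Delta$. By (6) and (7), each column $v$ of a minimizer is independent of $\theta$, is curl-free, and satisfies $\delta v=0$. Write $v=\nabla_b\varphi$, and let $\varphi_N\in H^1(\pi)$ be $\varphi$ truncated to $[-N,N]$. Then
$$0=-\mathbb E_\pi[\varphi_N\,\delta v]=\mathbb E_\pi\big[\|v\|^2\mathbf 1_{\{|\varphi|<N\}}\big].$$
Letting $N\to\infty$ gives $v=0$, which contradicts the normalization. ∎

## Appendix C. Proof of Theorem 3.2

Write $X_t=(W_t,z_t)$ and fix $0<r<\kappa/2$.

**Step 1: moments.** Let $\mathcal U=\eta^{-1}\|W\|_F^2+z^\top D^{-1}z$ and $\zeta=(Wx+b,\theta)$. The generator of (3), applied to $\mathcal U$, gives
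$$-2\,\mathbb E_x\langle\zeta,\nabla g(\zeta)\rangle-4\lambda\|W\|_F^2+2(k+n)T\le C-c\,\mathcal U.$$
The quadratic variation of $\mathcal U$ grows at rate at most $C\mathcal U$. So the generator applied to $\mathcal U^2$ is at most $C-c\,\mathcal U^2$, and
$$\sup_t\mathbb E\|X_t\|^4<\infty.\tag{8}$$
This step does not use (2).

**Step 2: convergence from small weights.** For stationary $Z$, Lemma 3.1 shows that the sum over integers
$$\sum_{0\le i\le l}e^{-ri+2r(l-i)}\|J_{i,l}\|_F^2$$
has finite mean. As $M$ is bounded, there is an almost surely finite $N$ such that
$$\|J_{s,t}\|\le Ne^{rs/2}e^{-r(t-s)}\qquad\text{for all }0\le s\le t.\tag{9}$$
The time-one transition density of $Z$ is bounded below on compact sets. Hence there are deterministic $N$ and $q>0$ such that (9) has probability at least $q$ from every $Z_0$ with $\|Z_0\|\le1$.

Let $\mathbb P$ be the law of (3). Let $\mathbb Q$ be the law under which $z=Z$ and $W$ solves $\dot W=-\eta\nabla_Wf(W,Z_t)$. Since $\|H(W,z)-H(0,z)\|\le K\|W\|_F$, variation of constants shows that on the event (9), the function $\varrho(t)=e^{rt}\|W_t\|_F$ satisfies
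$$\varrho(t)\le N\varrho(0)+N\eta K\int_0^te^{-rs/2}\varrho(s)^2\,ds.$$
Choose $\varepsilon>0$ with $2N\varepsilon\le1$ and $8N^2\eta K\varepsilon<r$. If $\varrho(0)<\varepsilon$, a continuity argument gives $\varrho(t)\le2N\varrho(0)\le1$ for all $t$. Thus the events $E_t=\{\sup_{s\le t}\varrho(s)\le1\}$ satisfy $\mathbb Q(E_t)\ge q$.

Under both laws, $W$ is the same functional of the path of $z$. The drifts of $z$ differ by at most $C\|W_s\|_F$, which is bounded on finite time intervals by (4). By Girsanov's theorem, the density up to time $t$ is
$$\frac{d\mathbb Q}{d\mathbb P}=e^{\mathcal M_t-\langle\mathcal M\rangle_t/2},$$
where $\mathcal M$ is a $\mathbb P$-martingale with $\langle\mathcal M\rangle_t\le C\int_0^t\|W_s\|_F^2\,ds$. On $E_t$ this is at most a constant $C_1$ independent of $t$. By Cauchy–Schwarz,
$$q^2\le\mathbb P(E_t)\,e^{C_1}\,\mathbb E_{\mathbb P}\,e^{2\mathcal M_t-2\langle\mathcal M\rangle_t}\le e^{C_1}\mathbb P(E_t).$$

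Let $E=\{\sup_te^{rt}\|W_t\|_F<\infty\}$ and $h(X)=\mathbb P_X(E)$. Letting $t\to\infty$ shows that $h\ge q^2e^{-C_1}$ on the open set
$$\mathcal O=\{\|W\|_F<\varepsilon,\ \|z\|<1\}.$$

**Step 3: reaching small weights.** Fix $X_0$ and regard $z(t)$ as a control in $\dot W=-\eta\nabla_Wf(W,z(t))$. Consider the closure of the set reachable from $W_0$ with piecewise constant controls. It is invariant under constant controls and contains a point $W_*$ of least norm.

The function $f(W_*,\cdot)$ grows quadratically, so integration by parts gives
$$\int H(W_*,z)\,e^{-f(W_*,z)}dz=\int\nabla_bf\,\nabla_bf^\top e^{-f(W_*,z)}dz\succ0.$$
The inequality is strict because $f(W_*,\cdot)$ is not constant along any direction. If $W_*\ne0$, some $z$ therefore has $\operatorname{tr}(W_*^\top H(W_*,z)W_*)>0$. Holding this $z$ decreases the norm by (4), a contradiction. Hence $W_*=0$.

Some piecewise constant control thus achieves $\|W(t)\|_F<\varepsilon$ at a time $t>0$. Approximate it in $L^1$ by a continuous path from $z_0$ to $0$. By Gronwall's inequality, a close enough approximation ends in $\mathcal O$.

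Every continuous path of $z$ arises in (3) from some continuous driving path, and the solution depends continuously on the driving path and on $X_0$. Since Wiener measure has full support, $\mathbb P_X(X_t\in\mathcal O)$ is bounded below for $X$ near $X_0$. As $h(X)=\mathbb E_Xh(X_t)$, the function $h$ has a positive lower bound on every compact set.

**Step 4: conclusion.** By (8) and Fatou's lemma, $\liminf_t\|X_t\|<\infty$ almost surely. Hence $\limsup_th(X_t)>0$. Lévy's zero–one law gives $h(X_t)\to\mathbf 1_E$, so $\mathbb P(E)=1$. Now let $r\uparrow\kappa/2$. ∎

## Appendix D. Proof of Theorem 3.3

Since (2) fails, we can fix $p\in[3/2,2)$ and $\beta'\in(0,\beta)$ with
$$p\eta(\beta'-2\lambda)-\eta_b\beta'>0.\tag{10}$$
In Steps 1–4, constants do not depend on $k$.

**Step 1: one coordinate.** Let $\psi\ge0$ be smooth, even and $4l$-periodic, with $\psi''\ge-\beta'$ everywhere and $\psi''=-\beta'$ on $[-l,l]$. On the circle of length $4l$, the operator
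$$\eta_b(T\partial^2-\psi'\partial)-p\eta(\psi''+2\lambda)$$
has a largest eigenvalue $\Lambda$, with a smooth positive eigenfunction $\phi$. After conjugation by $e^{\psi/2T}$, it acts on $[-l,l]$ as
$$\eta_b\Big(T\partial^2-\frac{\beta'^2s^2}{4T}-\frac{\beta'}2\Big)+p\eta(\beta'-2\lambda).$$
The oscillator $T\partial^2-\beta'^2s^2/(4T)$ on $\mathbb R$ has largest eigenvalue $-\beta'/2$. Testing with a truncation of its ground state and using (10), we get $\Lambda>0$ for large $l$.

Fix such an $l$ and put $V(s)=\psi(s)+\epsilon\sqrt{1+s^2}$. Then $V''\ge-\beta'$, and for a small fixed $\epsilon>0$,
$$\eta_b(T\phi''-V'\phi')-p\eta(V''+2\lambda)\phi\ge\tfrac\Lambda2\,\phi\qquad\text{on }\mathbb R.\tag{11}$$

**Step 2: the orthogonal layer.** Let $k$ be a large power of two. Take an orthonormal Hadamard basis $u_1,\dots,u_k$, with entries $\pm k^{-1/2}$. For $i\le n=k/2$, put
$$A_i=u_{2i}u_{2i-1}^\top-u_{2i-1}u_{2i}^\top .$$
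These matrices commute, and $\Pi_i=-A_i^2$ are orthogonal projections summing to $I$. For every vector $v$,
$$|(A_iv)_j|\le\sqrt{2/k}\,\|\Pi_iv\|,\qquad\|\Pi_iv\|\le\sqrt{2/k}\,\|v\|_1.\tag{12}$$

With $\nu=(\log k)^{-7}$, define
$$O(\theta)=\exp\Big(\sqrt{\nu/\eta_\theta}\,\sum_i\theta_iA_i\Big),\qquad\Psi(y)=\sum_jV(y_j),\qquad g_0(b,\theta)=\Psi(O(\theta)b).$$
We will modify $g_0$ in Step 5 to meet Assumption 2.1.

For a loss $g$, let $\mathcal G=\mathcal L-\langle M(z)w,\nabla_w\rangle$ be the generator of $Z$ together with one linearized column $w\in\mathbb R^k$. Write $\mathcal G_0$ for this operator when $g=g_0$. On functions of $y=O(\theta)b$ and $v=O(\theta)w$, we have $\mathcal G_0=\mathcal G_1+\nu\mathcal G_2$, where
$$\mathcal G_1=\sum_j\Big[\eta_b\big(T\partial_{y_j}^2-V'(y_j)\partial_{y_j}\big)-\eta\big(V''(y_j)+2\lambda\big)v_j\partial_{v_j}\Big],$$
$$\mathcal G_2=\sum_i(T\mathcal D_i^2-\tau_i\mathcal D_i),\qquad\mathcal D_i=\langle A_iy,\nabla_y\rangle+\langle A_iv,\nabla_v\rangle,\qquad\tau_i=\langle\nabla\Psi(y),A_iy\rangle .$$

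**Step 3: a growing weighted norm.** For $v\ne0$, define
$$r_j=\big(v_j^2+k^{-2}\|v\|^2\big)^{1/2},\qquad\Sigma=\sum_j\phi(y_j)\,r_j^p,\qquad\Phi=\log\Sigma .$$
By homogeneity, it suffices to bound $\mathcal G_0\Phi$ at points with $\|v\|=1$. There $1/k\le r_j\le\sqrt2$, and $\Sigma$ is comparable to $\sum_jr_j^p$. Put
$$Y=\frac{k^{1-p/2}}{\Sigma},\qquad F=\sum_i\tau_iA_iy,\qquad m=1+\|y\|_\infty+\max_i\big(\|\Pi_iy\|+\|\Pi_i\nabla\Psi(y)\|\big).$$
Note that $|\tau_i|\le m^2$.

*The operator $\mathcal G_1$.* With $a_j=\eta(V''(y_j)+2\lambda)$, we have
$$\mathcal G_1r_j^p=-pa_jr_j^p+pk^{-2}r_j^{p-2}\Big(a_j-\sum_{j'}a_{j'}v_{j'}^2\Big).$$
The last term is $O(k^{-p})$, so (11) gives $\mathcal G_1\Sigma\ge\frac\Lambda2\Sigma-C$. Also $\|\nabla_y\Sigma\|^2\le C\sum_jr_j^{2p}\le C\Sigma$. Therefore
$$\mathcal G_1\Phi\ge\tfrac\Lambda2-C/\Sigma=\tfrac\Lambda2-Ck^{p/2-1}Y.\tag{13}$$

*Second derivatives in $\mathcal G_2$.* Rotations preserve $\|v\|$. We may thus treat $r_j^p$ as $\rho(v_j)$, where $\rho(s)=(s^2+k^{-2})^{p/2}$. This function satisfies $|\rho'(v_j)|\le pr_j^{p-1}$ and $\rho''(v_j)\ge p(p-1)r_j^{p-2}$.

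Let $s_j=\sum_i(A_iv)_j^2$ and $t_j=\sum_i(A_iy)_j^2$. Then $\sum_js_j=1$, and (12) gives $s_j\le2/k$ and $t_j\le m^2$. Evaluating $\phi$ at $y_j$ and $\rho$ at $v_j$,
$$\sum_i\mathcal D_i^2\Sigma=\sum_j\Big[\phi\rho''s_j+2\phi'\rho'\sum_i(A_iy)_j(A_iv)_j+\phi''\rho\,t_j-\phi'\rho\,y_j-\phi\rho'v_j\Big].$$
The second term has absolute value at most
$$Cm\,r_j^{p-1}\sqrt{s_j}\le\tfrac12\phi\rho''s_j+Cm^2r_j^p.$$
The last three terms have absolute value at most $Cm^2r_j^p$. By Jensen's inequality,
$$\sum_js_jr_j^{p-2}\ge\Big(\sum_js_jr_j^2\Big)^{p/2-1}\ge(k/3)^{1-p/2}.$$
Hence
$$\Sigma^{-1}\sum_i\mathcal D_i^2\Sigma\ge cY-Cm^2.\tag{14}$$

*First derivatives in $\mathcal G_2$.* Write $\mathcal D_i\Sigma=\langle\nabla_y\Sigma,A_iy\rangle+\langle\omega,A_iv\rangle$, where $\omega_j=\phi(y_j)\rho'(v_j)$. We have $\|\nabla_y\Sigma\|_1\le C\Sigma$. Since $1\le p$ and $2p-2\le p$, Hölder's inequality and (12) give
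$$\|\omega\|\le C\Big(\sum_jr_j^{2p-2}\Big)^{1/2}\le C\Sigma Y^{1/p},\qquad\|\Pi_iv\|\le\sqrt{2/k}\sum_jr_j\le CY^{-1/p}.$$
It follows that
$$\sum_i(\mathcal D_i\Sigma)^2\le C\Sigma^2m^2+2\|\omega\|^2\max_i\|\Pi_iv\|^2\le C\Sigma^2m^2,$$
$$\Big|\sum_i\tau_i\mathcal D_i\Sigma\Big|\le C\Sigma\|F\|_\infty+m^2\|\omega\|\le C\Sigma\big(\|F\|_\infty+m^2Y^{1/p}\big).$$

Combine these bounds with (14). Young's inequality absorbs $m^2Y^{1/p}$, because $2p/(p-1)\le6$. We obtain
$$\mathcal G_2\Phi\ge cY-C(m^6+\|F\|_\infty).$$
For large $k$, the term $\nu cY$ dominates the negative term in (13). Thus, for all $y$ and all $v\ne0$,
$$\mathcal G_0\Phi\ge\tfrac\Lambda2-\xi(y),\qquad\xi=C\nu\,(m^6+\|F\|_\infty).\tag{15}$$

**Step 4: the error is small on average.** Let $\pi_0\propto e^{-\Psi/T}$. Since $V(s)-\epsilon|s|$ is bounded, each factor of $\pi_0$ is a bounded perturbation of a Laplace law. By tensorization, $\pi_0$ satisfies a Poincaré inequality with a constant independent of $k$.

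For an odd function $G$ and $q\ge2$, apply this inequality to $|G|^{q/2}\operatorname{sgn}G$, which has mean zero. Hölder's inequality then gives
$$\|G\|_{L^q(\pi_0)}\le Cq\,\|\nabla G\|_{L^q(\pi_0)}.\tag{16}$$

Take $q=6\log k$. The $3k$ functions $y_j$, $\langle u_j,y\rangle$ and $\langle u_j,\nabla\Psi\rangle$ are odd and $C$-Lipschitz. Hence $\|m\|_{L^{2q}}\le1+C(3k)^{1/(2q)}q\le C\log k$.

Each coordinate $F_j$ is also odd, and
$$\nabla F_j=\sum_i\tau_iA_i^\top e_j+\nabla^2\Psi\sum_i(A_iy)_jA_iy+\sum_i(A_iy)_jA_i^\top\nabla\Psi .$$
Each sum has $k/2$ mutually orthogonal terms of norm at most $m^2\sqrt{2/k}$. So $\|\nabla F_j\|\le Cm^2$, and (16) gives $\mathbb E_{\pi_0}\|F\|_\infty\le C\log^3k$.

Consequently $\mathbb E_{\pi_0}\xi\le C/\log k$. Fix $k$ so large that (15) holds and $\mathbb E_{\pi_0}\xi\le\Lambda/4$. Constants may now depend on $k$.

**Step 5: confinement.** Let $\chi:[0,\infty)\to[0,1]$ be smooth, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. For a large radius $R$, define
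$$g(z)=\chi(\|b\|/R^2)\,g_0(z)+\frac{\|z\|^2}{2R}.$$
The first term has bounded derivatives of every order. As $\Psi$ grows linearly and has bounded gradient, $\nabla_b^2g\succeq-(\beta'+C/R^2)I$. So Assumption 2.1 holds for large $R$.

As a function of $(z,w)$, $\Phi$ satisfies
$$\big|\Phi-p\log\|w\|\big|\le C,\quad\|w\|\,\|\nabla_w\Phi\|\le C,\quad\|\nabla_z^j\Phi\|\le C(1+\|b\|)^j\quad(j=1,2).\tag{17}$$
Therefore, with $C$ independent of $R$,
$$|\mathcal G\Phi-\mathcal G_0\Phi|\le C(1+\|b\|)^2\Big(\mathbf 1_{\{\|b\|>R^2\}}+\frac{1+\|\theta\|}R\Big).\tag{18}$$

Under $\pi\propto e^{-g/T}$, the variables $y$ and $\theta$ are independent, and $\theta\sim\mathcal N(0,RT\,I)$. As $R\to\infty$, the unnormalized density of $y$ converges pointwise to $e^{-\Psi/T}$ and is dominated by $e^{-\epsilon\|y\|/T}$. Thus the right side of (18) has mean tending to zero, and $\mathbb E_\pi\xi\to\mathbb E_{\pi_0}\xi$.

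For a sufficiently large fixed $R$, we conclude that
$$\Gamma(z):=\min_{\|w\|=1}\mathcal G\Phi(z,w)\qquad\text{satisfies}\qquad\mathbb E_\pi\Gamma>0.$$
The function $\Gamma$ is continuous and, by (17), grows at most quadratically.

**Step 6: the nonlinear dynamics.** Run (3) with this $g$. Let $w_t$ be a column of $W_t$ with $w_0\ne0$. By (4), it never vanishes. Itô's formula and (17) give
$$\Phi(z_t,w_t)\ge\Phi(z_0,w_0)+\int_0^t\Gamma(z_s)\,ds-C\int_0^t\|W_s\|_F(1+\|z_s\|)\,ds+\mathcal M_t.\tag{19}$$
By (8), the martingale satisfies $\mathbb E\int_0^\infty(1+s)^{-2}d\langle\mathcal M\rangle_s<\infty$. Hence $\mathcal M_t/t\to0$ almost surely. The same holds for the martingale parts of $\varphi(z_t)$, for all $\varphi$ in a countable dense subset of $C_c^\infty$.

By (8) and Fatou's lemma, there is almost surely a sequence $t_i\to\infty$ along which the occupation measures of $z$ on $[0,t_i]$ have bounded fourth moments. Pass to a subsequence along which they converge weakly to a probability measure $\bar\pi$.

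Suppose that $W_t\to0$ on this sample path. Divide Itô's formula for $\varphi(z_{t_i})$ by $t_i$ and pass to the limit. This gives $\int\mathcal L\varphi\,d\bar\pi=0$, first on the dense subset and then for all $\varphi\in C_c^\infty$. Echeverría's theorem states that, for a diffusion with a well-posed martingale problem, a probability measure with this property is invariant (Ethier and Kurtz, 1986, Theorem 4.9.17). Hence $\bar\pi=\pi$.

The fourth-moment bound lets us pass to the limit in (19):
$$\liminf_i\frac{\Phi(z_{t_i},w_{t_i})}{t_i}\ge\mathbb E_\pi\Gamma>0.$$
By (17), $\|w_{t_i}\|\to\infty$, which contradicts $W_t\to0$. ∎

## Appendix E. Proof of Theorem 4.2

Rescale time so that the bias has rate $1$ and $\vartheta=(W,\theta)$ has rate $\alpha=\eta/\eta_b\le1/2$. The loss has bounded gradient and $\lambda>0$, so $\vartheta$ stays in a fixed ball and moves with speed at most $C\alpha$. The matrix $H=\nabla_b^2R$ is bounded and Lipschitz. Stein's lemma in $x_\perp$ gives
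$$\dot W_\perp=-\alpha\big(H+2(\lambda-\lambda_b)I\big)W_\perp .$$

Freeze $\vartheta$. Let $\tilde b$ be the resulting Langevin diffusion and $\pi_\vartheta$ its invariant law. Its drift is $-2\lambda_bb$ plus a bounded Lipschitz field, so $\mathbb E_{\pi_\vartheta}\|b\|^2\le C$. For a unit vector $e$, integration by parts gives $\mathbb E_{\pi_\vartheta}[\langle e,b\rangle\langle e,\nabla_bR\rangle]=T$. By Cauchy–Schwarz,
$$e^\top(\mathbb E_{\pi_\vartheta}H)e=T^{-1}\mathbb E_{\pi_\vartheta}\langle e,\nabla_bR\rangle^2\ge\frac{T}{\mathbb E_{\pi_\vartheta}\|b\|^2}\ge c_1>0.$$

We use the following result of Eberle (2016). Consider a diffusion with constant isotropic noise and a Lipschitz drift $a$ such that $\langle a(b)-a(b'),b-b'\rangle\le-c\|b-b'\|^2$ whenever $\|b-b'\|\ge C$. Its semigroup is $C'e^{-c't}$-Lipschitz in the $1$-Wasserstein distance, with constants depending only on these data. Consequently, uniformly in $\vartheta$,
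$$\|\mathbb EH(\tilde b_t,\vartheta)-\mathbb E_{\pi_\vartheta}H\|\le Ce^{-ct}(1+\|b_0\|).$$

On an interval $[0,\tau]$, drive $b$ and $\tilde b$ by the same noise from the same state. Gronwall's inequality gives $\|b_t-\tilde b_t\|\le C_\tau\alpha$. Write $N_t=\|W_\perp(t)\|_F^2$. For $\alpha$ small in terms of $\tau$, we have $N_\tau\le2N_0$ and
$$\mathbb EN_\tau\le N_0\big[1-2\alpha c_1\tau+C\alpha(1+\|b_0\|)+C_\tau\alpha^2\big],$$
$$\mathbb E[N_\tau\|b_\tau\|^2]\le2N_0\big(e^{-2\lambda_b\tau}\|b_0\|^2+C\big),$$
with $C$ independent of $\tau$ and $\alpha$.

Use $C\|b_0\|\le\|b_0\|^2/4+C^2$. Choosing $\tau$ large and then $\alpha$ small gives
$$\mathbb E\big[N_\tau(1+\alpha\|b_\tau\|^2)\big]\le N_0\big(1-\alpha+\tfrac\alpha2\|b_0\|^2\big)\le(1-\alpha)\,N_0\,(1+\alpha\|b_0\|^2).$$
Iterating by the Markov property proves exponential decay at multiples of $\tau$. Between these times, $N_t$ changes by a bounded factor. ∎
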